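# SHARP RATES FOR THE POISSON BOOTSTRAP AND STREAMING BUCKETS

Claude

*Autonomous unpublished manuscript*

We study the Wasserstein distance between the empirical processes of a Poisson and a multinomial bootstrap resample, and between those of a streaming bucket and a subsample of fixed size. Chamandy, Muralidharan, Najmi and Naidu state the rate $n^{-1/4}$, where $n$ is the nominal replicate size. For a uniformly bounded class of functions and $0<\alpha<1/2$, we prove that either distance is $O(n^{-(1-\alpha)/2})$, uniformly over data sets, if and only if the class has combinatorial discrepancy $O(m^\alpha)$ on $m$ points. This gives the rate $n^{-1/4-1/(4d)}$ for classes of sets of VC dimension $d\ge2$. For distribution functions on the line we obtain $n^{-1/2}$, with no logarithm. For half-spaces in $\mathbb R^p$, and i.i.d. data from a density with bounded support, the exact order is $n^{-1/4-1/(4p)}$. For i.i.d. data and any countable Donsker class with a square-integrable envelope, both distances are $o_p(n^{-1/4})$.

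## 1. Introduction.

Replication methods for data streams give each unit its own independent random weight, so the size of a replicate is random. Chamandy et al. (2012) study two such methods, the Poisson bootstrap and streaming buckets. Their Theorem 4 states that, over a Donsker class, each has an empirical process within Wasserstein distance $O_p(n^{-1/4})$ of its fixed-size counterpart. We improve that theorem in three ways.

1. *A characterization.* For uniformly bounded classes, the worst-case rates $n^{-\gamma}$ with $1/4<\gamma<1/2$ correspond exactly to bounds on combinatorial discrepancy. No logarithm is lost in either direction.
2. *Exact orders.* For half-spaces in $\mathbb R^p$, $p\ge1$, the distance is $O(n^{-1/4-1/(4p)})$ for every data set. This order is attained by samples from any density with bounded support.
3. *General classes.* For countable Donsker classes with a square-integrable envelope, $O_p$ improves to $o_p$. No exponent larger than $1/4$ holds for all such classes.

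1.1. *Mathematical framing.* Let $\mathbf X=(X_1,\dots,X_N)$ have empirical distribution $\hat F$, and let $Z_1,Z_2,\dots$ be indices drawn uniformly from $[N]=\{1,\dots,N\}$. We treat two schemes together.

- *Bootstrap.* The draws are with replacement, $n=N$, and $M\sim\mathsf{Pois}(n)$.
- *Buckets.* The draws are without replacement, $n=N/b$ for a divisor $b\ge2$ of $N$, and $M\sim\mathsf{Binom}(N,1/b)$.

In both cases $M$ is independent of the draws and is conditioned to be positive. The fixed-size and streaming replicates are

$$F^{\circ}=\frac1n\sum_{l\le n}\delta_{X_{Z_l}},\qquad F^{\circ\circ}=\frac1M\sum_{l\le M}\delta_{X_{Z_l}}.$$

For a class $\mathcal F$ of functions, write $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d\nu|$. Sets are identified with their indicators. Our object of study is

$$W=\sup_H\Big|\mathbb E\big[H(\sqrt n(F^{\circ\circ}-\hat F))\mid\mathbf X\big]-\mathbb E\big[H(\sqrt n(F^{\circ}-\hat F))\mid\mathbf X\big]\Big|,\tag{1}$$

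where $H$ ranges over the 1-Lipschitz functions on $\ell^\infty(\mathcal F)$. By Kantorovich duality, $W$ is the least value of $\sqrt n\,\mathbb E[\|F^{\circ\circ}-F^\circ\|_{\mathcal F}\mid\mathbf X]$ over all couplings.

Let $W_{\mathsf{bd}}\le W$ be the same supremum restricted to $|H|\le1$. We prove upper bounds for $W$ and lower bounds for $W_{\mathsf{bd}}$, so the results hold under either convention. The letters $c,C$ denote positive constants, absolute unless otherwise indicated, and $|a|_1,|a|_2$ are the usual norms of a vector.

1.2. *A cartoon of the argument.* The sizes $M$ and $n$ differ by about $k=\sqrt n$. The obvious coupling enlarges the smaller replicate by $k$ independent draws. These fluctuate by $\sqrt k$, which explains the rate $\sqrt k/\sqrt n=n^{-1/4}$.

We add instead $k$ points that represent $\hat F$ much more evenly than a random sample does. The enlarged replicate then has the wrong law. However, if the added set is random enough, it is hard to locate among the other $n$ points. Most of our work goes into showing that the law can then be corrected at a cost comparable to the error of the even set.

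1.3. *Looking ahead.* Section 2 constructs the even sets, and Section 3 uses them to change the size of a sample. Section 4 contains the main results and compares them with earlier work. All proofs are in the Appendix.

## 2. Spread rounding.

In this section and the next, the functions in $\mathcal F$ take values in $[-1,1]$.

2.1. *Discrepancy.* A list of points $x_1,\dots,x_u$, with repetitions allowed, defines two seminorms on $\mathbb R^u$:

$$\|y\|_{\mathcal F}=\Big\|\sum_i y_i\delta_{x_i}\Big\|_{\mathcal F},\qquad \|y\|=\max\Big\{\|y\|_{\mathcal F},\ \Big|\sum_iy_i\Big|\Big\}.$$

Each coordinate vector $e_i$ has $\|e_i\|=1$. The *combinatorial discrepancy* $\mathsf{disc}(m)$ is the supremum, over lists of $u\le m$ points, of $\min_{\chi\in\{\pm1\}^u}\|\chi\|_{\mathcal F}$. We let $\Gamma\in[1,\infty]$ be the least constant such that

$$\mathbb E\|(\epsilon_ia_i)_i\|\le\Gamma|a|_2\tag{2}$$

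for all lists and all vectors $a$, where the $\epsilon_i$ are independent uniform signs.

2.2. *Rounding error.* A *spread rounding* of $a\in[-1,1]^u$ is a random vector $\xi$ with $\xi_i\in\{0,\operatorname{sign}a_i\}$ such that

$$\mathbb E\xi=a,\qquad \mathbb P\{\xi_i\ne0\text{ for all }i\in J\}\le\prod_{i\in J}e|a_i|\quad\text{for all }J\subset[u].\tag{3}$$

Independent rounding is an example. Let $\Delta_u$ be the least constant such that, for every list of $u$ points, every $a$ with $|a|_2\le1$ has a spread rounding with $\mathbb E\|\xi-a\|\le\Delta_u$.

**PROPOSITION 1.**

1. *Suppose that $\mathsf{disc}(m)\le Am^\alpha$ for all $m$, where $A\ge1$ and $0<\alpha<1/2$. Then $\Delta_u\le CA\alpha^{-1}u^{\alpha/2}$, and $\Gamma$ is bounded in terms of $A$ and $\alpha$.*
2. *For the half-lines $(-\infty,x]$, $x\in\mathbb R$, we have $\Delta_u\le2$ and $\Gamma\le2$.*

The proof combines three known devices: the binary rounding of Lovász, Spencer and Vesztergombi (1986), the pigeonhole partial coloring of Beck (1981), and the extraction of a spread measure by a maximal restriction (Göös et al., 2016; Alweiss et al., 2021). Smirnov and Vershynin (2026) use a related randomized halving to move a random sample to a low-discrepancy set. We need control of inclusion probabilities of all orders, as in (3).

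## 3. Changing the sample size.

3.1. *Independent weights.* Fix a list of $u$ points, assume $\Gamma<\infty$, and put $K=\Delta_u+\Gamma$. For $B\subset[u]$ we regard $\mathbb R^B$ as a subspace of $\mathbb R^u$. The multilinear extension of $H:\{0,1\}^B\to\mathbb R$ is the function $G(q)=\mathbb EH(w)$, where the $w_i\sim\mathsf{Bern}(q_i)$ are independent. Write

$$|a|_q^2=\sum_{i\in B}\frac{a_i^2}{q_i(1-q_i)}.$$

**PROPOSITION 2.** *If $H$ is 1-Lipschitz for $\|\cdot\|$, then for all $q\in(0,1)^B$ and $a\in\mathbb R^B$,*

$$|\langle a,\nabla G(q)\rangle|\le2\|a\|+CK|a|_q.\tag{4}$$

This is the central estimate. We prove it by bounding the best constant in such an inequality by one plus half of itself.

3.2. *Fixed sizes.* In the Appendix we carry (4) over to samples of fixed size, and use it to show that planting a spread set of at most $\sqrt u$ points changes the mean of a Lipschitz function by $O(K)$. The outcome is a finite-sample bound.

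**PROPOSITION 3.** *For both schemes, every $b\ge2$ and every data set,*

$$W\le C(\Delta_{2n}+\Gamma)\,n^{-1/2}.$$

## 4. Comparison with fixed-size methods.

Consistency of exchangeably weighted bootstraps is due to Praestgaard and Wellner (1993). The rate $n^{-1/4}$, that is, $n^{-3/4}$ before rescaling, was obtained by Rao, Pathak and Koltchinskii (1997) for another bootstrap of random size. Babu, Pathak and Rao (1999) studied its second-order correctness through Poisson weights.

One can also compare two replicates by approximating both with a Gaussian process. On the line, the construction of Komlós, Major and Tusnády (1975) gives $n^{-1/2}\log n$ for the bootstrap; see also Csörgő, Horváth and Kokoszka (2000). For regular classes of sets in $\mathbb R^p$, Gaussian approximation gives $n^{-1/(2p)}$ up to logarithms (Massart, 1989), and for balls that exponent cannot be improved (Beck, 1985). Our direct comparison removes the logarithm on the line. For half-spaces with $p\ge2$, it is polynomially smaller than both $n^{-1/4}$ and $n^{-1/(2p)}$.

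4.1. *The main theorem.*

**THEOREM 4.** *Let the functions in $\mathcal F$ take values in $[-1,1]$, and let $0<\alpha<1/2$.*

1. *(Discrepancy bounds the distance.) If $\mathsf{disc}(m)\le Am^\alpha$ for all $m$, with $A\ge1$, then for both schemes, every $b\ge2$ and every data set,*
$$W\le C\big(A\alpha^{-1}n^{\alpha/2}+\Gamma\big)n^{-1/2}\le C_{A,\alpha}\,n^{-(1-\alpha)/2}.\tag{5}$$
2. *(The distance bounds discrepancy.) If $\sup_{\mathbf X}W_{\mathsf{bd}}=O(n^{-(1-\alpha)/2})$ for the bootstrap, or for buckets with one fixed $b\ge2$, then $\mathsf{disc}(m)=O(m^\alpha)$. The supremum is over all data sets, with ties allowed.*
3. *(Distribution functions.) If $\mathcal F$ is the class of half-lines, then $W\le Cn^{-1/2}$ for both schemes, every $b\ge2$ and every data set.*

Suppose that a class of sets cuts at most $A_0m^d$ subsets out of any $m$ points, where $d>1$. Matoušek (1995) proved that then $\mathsf{disc}(m)\le C_{A_0,d}\,m^{1/2-1/(2d)}$. Substituting this in (5) gives the following.

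**COROLLARY 5.** *For such a class, $W\le C_{A_0,d}\,n^{-1/4-1/(4d)}$ for both schemes and every data set. This applies to classes of VC dimension $d\ge2$, and to half-spaces in $\mathbb R^p$ with $d=p\ge2$.*

4.2. *Typical data.* The converse in Theorem 4 uses specially chosen data. For half-spaces, ordinary samples already attain the worst-case order.

**THEOREM 6.** *Let $\mathcal F$ be the class of half-spaces in $\mathbb R^p$, $p\ge1$, and let the $X_i$ be i.i.d. from a distribution $F$ with a density and bounded support. There is $c_F>0$ such that, for both schemes and arbitrary $b=b(n)\ge2$,*

$$\mathbb P\Big\{c_F\,n^{-1/4-1/(4p)}\le W_{\mathsf{bd}}\le W\le C_p\,n^{-1/4-1/(4p)}\Big\}\longrightarrow1\quad\text{as }n\to\infty.$$

The lower bound is a relative of the half-space discrepancy bound of Alexander (1990). We use a Fourier argument in the manner of Beck, arranged to allow integer weights of either sign.

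4.3. *Donsker classes.*

**THEOREM 7.** *Let the $X_i$ be i.i.d. from $F$, and let $\mathcal F$ be a countable $F$-Donsker class with a square-integrable envelope. Then $\mathbb EW=o(n^{-1/4})$ for both schemes, uniformly in $b\ge2$.*

Countability serves only to ensure measurability. Taking $p$ large in Theorem 6 shows that no exponent above $1/4$ is valid for all these classes.

We do not use Theorem 4 of Chamandy et al. (2012). Its printed proof passes from an $\ell_1$ norm to an $\ell_2$ norm, between (105) and (106), without the necessary factor $\sqrt N$. Theorem 7 therefore also supplies a proof of the rate stated there.

## 5. Future work.

Theorem 4 does not determine the exact rate when the discrepancy is polylogarithmic. For orthants in $\mathbb R^p$, $p\ge2$, Nikolov (2017) gives $\mathsf{disc}(m)=O(\log^{p-1/2}m)$. The first inequality in (5), with $\alpha=1/\log n$, then yields $W=O(n^{-1/2}\log^{p+1/2}n)$. We do not know the correct power of the logarithm.

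Our results concern the law of one replicate. The $b$ buckets of a partition are dependent, and it remains open whether they can be coupled simultaneously at the same rate per bucket.

## Appendix.

We write $\mathbf 1_S$ for the indicator vector of $S$, and $\mathbf 1=\mathbf 1_{[u]}$. A function of sets is called 1-Lipschitz if it is so as a function of their indicator vectors, for $\|\cdot\|$. We begin with two lemmas.

**LEMMA 8.**

1. *$\mathbb E(M-n)^2\le Cn$, $\ \mathbb E[1/M]\le C/n$, and $\mathbb E[(M-n)^2/M]\le C$.*
2. *If the $\eta_i$ are independent and centered, then $\mathbb E\|(a_i\eta_i)_i\|\le2\Gamma(\sum_ia_i^2\,\mathbb E\eta_i^2)^{1/2}$.*
3. *Let $i_1,\dots,i_r$ be drawn uniformly, with or without replacement, from a set $\Omega$ of $v$ indices, and let $a\in\mathbb R^\Omega$. Then $\mathbb E\|\sum_la_{i_l}e_{i_l}-(r/v)a\|\le2\Gamma\sqrt{r/v}\,|a|_2$.*

PROOF OF LEMMA 8. Before conditioning, $M$ has mean $n$ and variance at most $n$. Moreover $\mathbb P\{M>0\}\ge1-e^{-1}$ and $\mathbb P\{M<n/2\}\le e^{-n/8}$. Splitting at $M=n/2$ gives part 1.

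Part 2, and part 3 with replacement, follow from symmetrization, (2) and Jensen's inequality. Hoeffding's comparison states that a convex function of a sum of vectors has no larger mean without replacement than with replacement (Van der Vaart and Wellner, 1996, Proposition A.1.9). This completes part 3. □

**LEMMA 9.** *Assume the hypothesis of Proposition 1(1). For any $m$ points and $0<\delta\le1$, there is a random $\chi\in\{\pm1\}^m$ with $\mathbb E\chi=0$ such that*

$$\mathbb E\|\chi\|\le C\delta^{-2}A\alpha^{-1}m^\alpha,\qquad\mathbb P\{\chi_J=\beta\}\le(e^\delta/2)^{|J|}$$

*for all $J\subset[m]$ and $\beta\in\{\pm1\}^J$.*

PROOF OF LEMMA 9. Put $\eta=\delta/8$. We first find $\mathcal A\subset\{\pm1\}^m$ with

$$|\mathcal A|\ge2^me^{-\eta m/2},\qquad\operatorname{diam}_{\|\cdot\|}\mathcal A\le C\delta^{-2}Am^\alpha.\tag{6}$$

Choose a power of two $L=2^r\le C\eta^{-2}$ with $\log(4eL^2)/L\le\eta/2$. If $m\le L$, the whole cube satisfies (6), so suppose $m>L$.

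Given $\epsilon\in\{\pm1\}^m$, set $z_0=\epsilon$ and $z_{j+1}=(z_j+\chi_j)/2$, where $\chi_j$ is a sign vector on the support of $z_j$ with $\|\chi_j\|_{\mathcal F}\le Am^\alpha$. Replacing $\chi_j$ by $-\chi_j$ if necessary, each step at least halves the support. Thus $z_r\in\{0,\pm1\}^m$ has at most $m/L$ nonzero entries, and $\|\epsilon-Lz_r\|_{\mathcal F}\le LAm^\alpha$. The pair $(z_r,\sum_i\epsilon_i)$ takes at most

$$(m+1)(2eL)^{m/L}\le(4eL^2)^{m/L}\le e^{\eta m/2}$$

values. Its largest level set satisfies (6).

Next choose $I\subset[m]$ and $\gamma\in\{\pm1\}^I$ to maximize

$$(2e^{-\eta})^{|I|}\,|\{\epsilon\in\mathcal A:\epsilon_I=\gamma\}|.$$

Comparison with $I=\emptyset$ gives $e^{-\eta|I|}2^m\ge|\mathcal A|$, so $|I|\le m/2$. Let $\epsilon,\epsilon'$ be independent and uniform on $\{\epsilon\in\mathcal A:\epsilon_I=\gamma\}$. By maximality,

$$\mathbb P\{\epsilon_J=\beta\}\le(e^\eta/2)^{|J|}\quad\text{whenever }J\cap I=\emptyset.\tag{7}$$

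Color the points at which $(\epsilon-\epsilon')/2$ is nonzero by its value. This partial coloring has seminorm at most $C\delta^{-2}Am^\alpha$. A point outside $I$ stays uncolored with probability at most $e^\eta/2<0.6$, so on average at most $0.8m$ points remain.

Repeat the whole construction on the uncolored points until none remain, which happens almost surely. By Jensen's inequality the resulting $\chi$ satisfies

$$\mathbb E\|\chi\|\le C\delta^{-2}A\sum_{t\ge0}(0.8^tm)^\alpha\le C\delta^{-2}A\alpha^{-1}m^\alpha.$$

Now fix $J$ and $\beta$. Give $i\in J$ the score $e^\delta/2$ while it is uncolored, $1$ if it has color $\beta_i$, and $0$ otherwise. In one round, only the uncolored points of $J\setminus I$ can change score. By (7), the law of $(\epsilon,\epsilon')$ on these points is dominated by the uniform law times a factor $e^{2\eta}$ per point. Under the uniform law their new scores are independent, with mean $(e^\delta+1)/4$. Since

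$$e^{\delta/4}(e^\delta+1)/4\le e^\delta/2\qquad(0<\delta\le1),$$

the product of the scores is a nonnegative supermartingale. Its final value is the indicator of $\{\chi_J=\beta\}$, which proves the probability bound. Multiplying $\chi$ by an independent uniform sign centers it and preserves both bounds. □

PROOF OF PROPOSITION 1. Rounding the positive and negative parts of $a$ independently reduces the problem to $a\ge0$, at the cost of a factor 2. The required conditions are closed conditions on a law on a finite set, so we may also assume that the $a_i$ are dyadic rationals.

We remove binary digits from the finest level down to $l=1$. At level $l$ the current vector $a^{(l)}\in[0,1]^u$ has entries in $2^{-l}\mathbb Z$. Let $T_l$ be the set of coordinates at which $2^la^{(l)}$ is odd, and put

$$a^{(l-1)}=a^{(l)}+2^{-l}\chi^{(l)},$$

where $\chi^{(l)}$ is a conditionally centered sign vector on $T_l$. Then $\xi=a^{(0)}\in\{0,1\}^u$ has mean $a$, and $\mathbb E|T_l|\le2^l|a|_1\le2^l\sqrt u$.

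For part 1, take $\chi^{(l)}$ from Lemma 9 with $\delta_l=1/(l(l+1))$. Comparison with independent uniform signs gives

$$\mathbb E\Big[\prod_{i\in J}a_i^{(l-1)}\,\Big|\,a^{(l)}\Big]\le e^{\delta_l|J|}\prod_{i\in J}a_i^{(l)}.\tag{8}$$

Since $\sum_l\delta_l=1$, this proves (3). Moreover

$$\mathbb E\|\xi-a\|\le CA\alpha^{-1}\sum_{l\ge1}2^{-l}l^4(2^l\sqrt u)^\alpha\le CA\alpha^{-1}u^{\alpha/2}.$$

To bound $\Gamma$, let $v(t)$ be the largest size of a $t$-shattered set. This is a set on which, for some level function $h$, the differences $f-h$, $f\in\mathcal F$, realize all sign patterns with margin $t$. A $t$-shattered set of $m$ points has discrepancy at least $tm$, so $v(t)\le(A/t)^{1/(1-\alpha)}$.

Theorem 1 of Mendelson and Vershynin (2003) bounds the logarithm of the $L_2(\mu)$ covering number of $\mathcal F$ at radius $t<1$ by $Cv(ct)\log(2/t)$, for every probability measure $\mu$. Take $\mu=\sum_ia_i^2\delta_{x_i}/|a|_2^2$. Since $1/(1-\alpha)<2$, Dudley's entropy integral converges, and gives (2) with a constant depending only on $A$ and $\alpha$.

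For part 2, sort $T_l$ by location and pair consecutive points. Give the two members of a pair opposite uniform signs, independently across pairs, and give a leftover point an independent sign. Then $\|\chi^{(l)}\|\le1$, so $\|\xi-a\|\le1$. The signs within a pair are negatively correlated, so (8) holds with $\delta_l=0$. Lévy's maximal inequality gives $\Gamma\le2$. □

PROOF OF PROPOSITION 2. Let $\varepsilon\in(0,1]$ be an absolute constant, chosen below. Let $\kappa$ be the least number such that

$$|\langle a,\nabla G(q)\rangle|\le\kappa\big(\|a\|+\varepsilon^{-2}K|a|_q\big)\tag{9}$$

for all $B\subset[u]$, all 1-Lipschitz $H$ on $\{0,1\}^B$, and all $q$ and $a$. It is finite because $|\partial_iG|\le1$. We show that $\kappa\le2$.

Fix $B,H,q,a$, scaled so that $|a|_q=\varepsilon$. Then $|a|_2\le1$. Reflecting coordinates of the cube, and changing the corresponding signs in the seminorm, preserves $\kappa$, inequality (2) and the rounding property. We may therefore assume $a\ge0$. Let $\mathbf 1_R$ be a spread rounding of $a$ with $\mathbb E\|\mathbf 1_R-a\|\le\Delta_u$.

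Write $q^{R,s}$ for $q$ with its coordinates in $R$ replaced by $s$. The Lipschitz property gives $|G(q^{R,1})-G(q^{R,0})|\le\|\mathbf 1_R\|$. Hence

$$\Big|\int_0^1\mathbb E_R\langle\mathbf 1_R,\nabla G(q^{R,s})\rangle\,ds\Big|\le\|a\|+K.\tag{10}$$

We compare the integrand with $\langle a,\nabla G(q)\rangle$. Fix $s\in(0,1)$ and put

$$\pi_i=\min\Big\{\frac{q_i}s,\frac{1-q_i}{1-s}\Big\}\in[q_i(1-q_i),1].$$

Let the $Q_i$ be independent of each other and of $R$. Each equals $s$ with probability $\pi_i$, and otherwise equals $0$ if $q_i\le s$ and $1$ if $q_i>s$. Then $\mathbb EQ_i=q_i$. Define

$$\ell_i=1\{Q_i=s\}/\pi_i,\qquad\ell_R=\prod_{i\in R}\ell_i.$$

By multilinearity, $\nabla G(q^{R,s})=\mathbb E_Q[\ell_R\nabla G(Q)]$. Since $\partial_iG$ does not depend on the $i$th coordinate, also $\partial_iG(q)=\mathbb E_Q[\ell_i\,\partial_iG(Q)]$. Therefore

$$\mathbb E_R\langle\mathbf 1_R,\nabla G(q^{R,s})\rangle-\langle a,\nabla G(q)\rangle=\mathbb E_Q\langle y,\nabla G(Q)\rangle,\tag{11}$$

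where $y=\mathbb E_R[\ell_R\mathbf 1_R]-(a_i\ell_i)_i$.

The vector $y$ is supported on $\{i:Q_i=s\}$, and the other coordinates of $Q$ are 0 or 1. Applying (9) to the restriction of $H$ to the corresponding face gives

$$|\langle y,\nabla G(Q)\rangle|\le\kappa\Big(\|y\|+\frac{\varepsilon^{-2}K|y|_2}{\sqrt{s(1-s)}}\Big).\tag{12}$$

It remains to estimate $y$. The products $\phi_J=\prod_{j\in J}(\ell_j-1)$ are orthogonal, with $\mathbb E\phi_J^2\le\prod_{j\in J}\pi_j^{-1}$. Expanding $\ell_R=\sum_{J\subset R}\phi_J$ gives

$$\mathbb E_R\ell_R-1=\sum_{J\ne\emptyset}\mathbb P\{J\subset R\}\phi_J,\qquad y_i=\ell_i\sum_{\emptyset\ne J\not\ni i}\mathbb P\{J\cup\{i\}\subset R\}\phi_J.$$

We have $\mathbb E\ell_i^2=1/\pi_i$ and $\sum_ia_i^2/\pi_i\le\varepsilon^2$. By (3), it follows that

$$\mathbb E_Q(\mathbb E_R\ell_R-1)^2\le\exp(e^2\varepsilon^2)-1\le C\varepsilon^2,$$

$$\mathbb E_Q|y|_2^2\le e^2\varepsilon^2\big(\exp(e^2\varepsilon^2)-1\big)\le C\varepsilon^4.$$

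For the seminorm, write

$$y=\mathbb E_R[\ell_R(\mathbf 1_R-a)]+(\mathbb E_R\ell_R-1)a-(a_i(\ell_i-1))_i.$$

Since $\ell_R\ge0$ and $\mathbb E_Q\ell_R=1$, Lemma 8(2) gives

$$\mathbb E_Q\|y\|\le\Delta_u+C\varepsilon\|a\|+2\Gamma\varepsilon.$$

These estimates are uniform in $s$, and $(s(1-s))^{-1/2}$ is integrable. Combining them with (10)–(12), we find an absolute $C_0\ge1$, independent of $\varepsilon$, such that

$$|\langle a,\nabla G(q)\rangle|\le\|a\|+K+C_0\kappa(\varepsilon\|a\|+K)\le(1+C_0\varepsilon\kappa)(\|a\|+K/\varepsilon).$$

The last factor equals $\|a\|+\varepsilon^{-2}K|a|_q$. Thus $\kappa\le1+C_0\varepsilon\kappa$, and the choice $\varepsilon=1/(2C_0)$ gives $\kappa\le2$. □

The next two lemmas carry this estimate over to samples of fixed size.

**LEMMA 10.** *Let $S$ be a uniform $m$-subset of $\Omega\subset[u]$, where $1\le m<v=|\Omega|$. If $\Phi$ is 1-Lipschitz on the $m$-subsets, and $a\in\mathbb R^\Omega$ has sum zero, then*

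$$\Big|\sum_ia_i\,\mathbb E[\Phi(S)\mid i\in S]\Big|\le C\big(\|a\|+K\sqrt{v/m}\,|a|_2\big).$$

PROOF OF LEMMA 10. Put $r=\min\{m,v-m\}$. Order $\Omega$ uniformly at random, and let $B$ consist of the first $r$ elements. For $w\in\{0,1\}^B$, let $S(w)$ consist of $\{i\in B:w_i=1\}$ together with the first $m-\sum_iw_i$ elements after $B$. Then

$$\|\mathbf 1_{S(w)}-\mathbf 1_{S(w')}\|\le\|w-w'\|+\Big|\sum_i(w_i-w_i')\Big|\le2\|w-w'\|.$$

So $w\mapsto\Phi(S(w))$ is 2-Lipschitz. Call its multilinear extension $G$.

Take $w$ uniform. Then $S=S(w)$ is a uniform $m$-subset, independent of $\sum_iw_i$. Given both, the ones of $w$ form a uniform subset of $S$, and the zeros a uniform subset of $\Omega\setminus S$. With $a(S)=\sum_{i\in S}a_i$, it follows that

$$\mathbb E\Big[\sum_{i\in B}a_i(2w_i-1)\,\Big|\,S\Big]=\frac{rv}{2m(v-m)}\,a(S).$$

Also $\mathbb E_w[(2w_i-1)\Phi(S(w))]=\frac12\partial_iG(\frac12\mathbf 1_B)$. Hence

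$$\sum_ia_i\,\mathbb E[\Phi(S)\mid i\in S]=\frac vm\,\mathbb E[\Phi(S)a(S)]=\frac{v-m}r\,\mathbb E\big\langle a_B,\nabla G(\tfrac12\mathbf 1_B)\big\rangle,$$

where $a_B$ is the restriction of $a$ to $B$. By Proposition 2 and Lemma 8(3), the absolute value is at most

$$C\,\frac{v-m}r\Big(\frac rv\|a\|+K\sqrt{r/v}\,|a|_2\Big).$$

Finally, $(v-m)/\sqrt{rv}\le\sqrt{v/m}$ for both possible values of $r$. □

**LEMMA 11.** *Let $T_j$ be a uniform $j$-subset of $[u]$, and put $Y_j=\mathbf 1_{T_j}-(j/u)\mathbf 1$. Suppose that $k\le\sqrt u$ and $u/4\le m<m+k\le3u/4$. Then every 1-Lipschitz $H$ on $(\mathbb R^u,\|\cdot\|)$ satisfies*

$$|\mathbb EH(Y_{m+k})-\mathbb EH(Y_m)|\le CK.$$

PROOF OF LEMMA 11. Take a spread rounding $\mathbf 1_{R_0}$ of $(k/u)\mathbf 1$ with mean error at most $\Delta_u$. In particular, $\mathbb E\big||R_0|-k\big|\le\Delta_u$. Adjust its size to $k$ by deleting points, or by adding points from an independent uniform $k$-set. Since $e+1<4$, the resulting $k$-set $R$ satisfies

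$$\mathbb E\|\mathbf 1_R-(k/u)\mathbf 1\|\le2\Delta_u,\qquad\mathbb P\{J\subset R\}\le(4k/u)^{|J|}.\tag{13}$$

Let $j\in\{m,u-m-k\}$, so that $u-j-k\ge u/4$. Given $R$, draw points without replacement from $[u]\setminus R$, and let $S_t$ be the set of the first $t$ draws. We claim that every 1-Lipschitz $\Phi$ on the $j$-subsets satisfies

$$|\mathbb E\Phi(S_j)-\mathbb E\Phi(T_j)|\le CK.\tag{14}$$

The claim implies the lemma. The case $j=m$ lets us replace $T_m$ by $S_m$. The case $j=u-m-k$, applied to complements, lets us replace $T_{m+k}$ by $S_m\cup R$. After these replacements the two arguments of $H$ differ by $\mathbf 1_R-(k/u)\mathbf 1$, and (13) applies.

To prove (14), put $h(S)=\mathbb E[\Phi(T_j)\mid T_j\supset S]$. For $0\le t<j$ define

$$\rho=\mathbb E[\mathbf 1_R\mid S_t],\qquad a=\rho-\frac k{u-t}\mathbf 1_{[u]\setminus S_t}.$$

The vector $a$ vanishes on $S_t$, has sum zero, and satisfies $|a|_2\le|\rho|_2$. Given $S_t$, the next draw equals $i\notin S_t$ with probability $(1-\rho_i)/(u-t-k)$. On the other hand, $h(S_t)$ is the unweighted average of $h(S_t\cup\{i\})$ over $i\notin S_t$. Therefore

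$$\mathbb Eh(S_{t+1})-\mathbb Eh(S_t)=-\frac1{u-t-k}\,\mathbb E\sum_{i\notin S_t}a_i\,h(S_t\cup\{i\}).$$

Lemma 10, for $(j-t)$-subsets of $[u]\setminus S_t$, now gives

$$|\mathbb Eh(S_{t+1})-\mathbb Eh(S_t)|\le\frac Cu\Big(\mathbb E\|a\|+K\sqrt{\frac u{j-t}}\ \mathbb E|\rho|_2\Big).\tag{15}$$

For the first term, write

$$a=\mathbb E\Big[\mathbf 1_R-\frac ku\mathbf 1\,\Big|\,S_t\Big]+\frac k{u-t}\Big(\mathbf 1_{S_t}-\frac tu\mathbf 1\Big).$$

We can obtain $S_t$ from an independent $T_t$ by redrawing the at most $k$ points that fall in $R$. So (13) and Lemma 8(3) give

$$\mathbb E\|a\|\le2\Delta_u+(4k/u)(2\Gamma\sqrt u+2k)\le CK.$$

For the second term we use a second moment calculation for a planted set, as in Mossel et al. (2022). The probability that $T_t$ misses a given $l$-set is

$$\beta_l=\prod_{i=0}^{l-1}\Big(1-\frac t{u-i}\Big)_+.$$

The factors are nonincreasing, and the first $k$ are at least $1/4$. Thus $\beta_{2k-l}\le\beta_k\beta_{k-l}\le4^l\beta_k^2$ for $0\le l\le k$.

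Let $R'$ be an independent copy of $R$, and put $I=|R\cap R'|$. Bayes' formula and the Cauchy–Schwarz inequality give

$$(\mathbb E|\rho|_2)^2=\Big(\mathbb E_{T_t}\Big|\mathbb E_R\Big[\mathbf 1_R\,\frac{1\{R\cap T_t=\emptyset\}}{\beta_k}\Big]\Big|_2\Big)^2\le\mathbb E\Big[I\,\frac{\beta_{2k-I}}{\beta_k^2}\Big]\le\mathbb E\,8^I.$$

By (13) and $k^2\le u$,

$$\mathbb E\,8^I=\sum_J7^{|J|}\,\mathbb P\{J\subset R\}^2\le(1+112k^2/u^2)^u\le C.$$

Summing (15) over $t$ proves (14), because $\sum_{t<j}(j-t)^{-1/2}\le2\sqrt u$. □

PROOF OF PROPOSITION 3. Fix the data. Put $u=2n$, $K=\Delta_u+\Gamma$ and $V_m=\sum_{l\le m}(\delta_{X_{Z_l}}-\hat F)$. Then

$$\sqrt n\,W=\sup_H|\mathbb EH(nV_M/M)-\mathbb EH(V_n)|.$$

Lemma 8 gives $\mathbb E\|V_m\|_{\mathcal F}\le2\Gamma\sqrt m$, and hence $\mathbb E\|(n/M-1)V_M\|_{\mathcal F}\le C\Gamma$. Since $\mathbb E|M-n|\le C\sqrt n$, it suffices to show that for each possible value $m$ of $M$,

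$$|\mathbb EH(V_m)-\mathbb EH(V_n)|\le CK\big(1+|m-n|/\sqrt n\big).\tag{16}$$

If $|m-n|>n/2$, this follows from $\mathbb E\|V_m-V_n\|_{\mathcal F}\le2\Gamma\sqrt{|m-n|}$.

Otherwise consider the list $x_l=X_{Z_l}$, $l\le u$. It exists for buckets because $b\ge2$. By exchangeability, $V_m$ has the law of

$$\sum_{l\le u}(Y_m)_l\,\delta_{x_l}+\frac muV_u,$$

where $Y_m$ is as in Lemma 11 and is independent of the list. Replacing $m/u$ by $1/2$ in the last term costs at most $C\Gamma|m-n|/\sqrt n$ in expected norm. Now condition on the list, and go from $n$ to $m$ in at most $1+C|m-n|/\sqrt n$ steps of length at most $\sqrt u$. Each step costs at most $CK$ by Lemma 11. This proves (16). □

PROOF OF THEOREM 4. Parts 1 and 3 follow from Propositions 1 and 3.

For part 2, let $\mathcal L$ be the finite set of possible values of $F^\circ$. Taking $H$ in (1) to be the distance to $\sqrt n(\mathcal L-\hat F)$, truncated at 1, gives

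$$W_{\mathsf{bd}}\ge\mathbb E\Big[\min\Big\{1,\ \sqrt n\min_{\lambda\in\mathcal L}\|F^{\circ\circ}-\lambda\|_{\mathcal F}\Big\}\,\Big|\,\mathbf X\Big].\tag{17}$$

In the rest of this proof, constants may depend on $\alpha$, $b$ and the constant in the hypothesis. We first show that for some $C_1$, every list $x_1,\dots,x_m$ satisfies

$$\operatorname{vol}\{y\in\mathbb R^m:\|y\|_{\mathcal F}\le C_1m^\alpha\}\ge1.\tag{18}$$

Since $\|y\|_{\mathcal F}\le|y|_1$, we may assume that $m$ is large.

Let $n_1,\dots,n_m$ be independent and uniform on $\{m+1,\dots,2m\}$. Form a data set with $n_j$ copies of $x_j$ for the bootstrap, or $bn_j$ copies for buckets. Then $n=\sum_jn_j$ lies in $(m^2,2m^2]$.

Let $M_j$ be the number of streaming draws from the $j$th group, without conditioning on $M=\sum_jM_j$ being positive. The $M_j$ are independent, and

$$\sup_l\mathbb P\{M_j=l\}\le C/m.\tag{19}$$

Indeed, $\sum_{i\ge1}\mathbb P\{\mathsf{Pois}(i)=l\}\le2$, because the summand is unimodal in $i$ with integral 1. Likewise $\sum_{i\ge0}\mathbb P\{\mathsf{Binom}(i,1/b)=l\}=b$.

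For $M>0$ put $\theta=(M-n)/M$, so that $nM_j/M=M_j-\theta M_j$. By the central limit theorem, $\sqrt n\le M-n\le2\sqrt n$ with probability bounded below. The hypothesis, (17) and Markov's inequality then give an event $\mathcal E$, of probability at least $c$, on which these inequalities hold and

$$\min_{z\in\mathbb Z^m}\|(\theta M_j)_j-z\|_{\mathcal F}\le Cm^\alpha.$$

Let $U$ be independent and uniform on $[0,1/m]^m$, and put $Y=(\theta M_j)_j+U$. On $\mathcal E$ we have $Y\ge0$, $\sum_jY_j\le4m$, and $Y\in\mathbb Z^m+\mathcal K$, where $\mathcal K=\{y:\|y\|_{\mathcal F}\le Cm^\alpha+1\}$. The first two conditions confine $Y$ to $\binom{5m}m\le32^m$ unit lattice cubes. So on $\mathcal E$ the vector $Y$ lies in a fixed set of volume at most $32^m\operatorname{vol}\mathcal K$.

On $\mathcal E$, the number $\theta$ takes at most $3m^3$ values, each at least $1/(5m)$. Given such a value and a point $y$, at most $6^m$ integer vectors $(M_j)$ satisfy $y-(\theta M_j)_j\in[0,1/m]^m$. By (19), the law of $Y$ restricted to $\mathcal E$ therefore has density at most

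$$3m^3\,6^m\,(C/m)^m\,m^m\le C_2^m.$$

Hence $\operatorname{vol}\mathcal K\ge c\,(32C_2)^{-m}$, and dilation gives (18).

We now use the volumetric partial coloring lemma of Dadush et al. (2018); see also Reis and Rothvoss (2020). It provides absolute constants $c,C>0$ with the following property. Suppose that $\mathcal K\subset\mathbb R^m$ is closed, convex and symmetric, and that its section by every nonzero coordinate subspace has volume at least 1 in that subspace. Then for each $y\in(-1,1)^m$, some point of $[-1,1]^m\cap(y+C\mathcal K)$ has at least $cm$ coordinates equal to $\pm1$.

Applying (18) to sublists shows that the set in (18) satisfies this hypothesis. Start from $y=0$, and apply the lemma repeatedly to the sublist of coordinates not yet equal to $\pm1$. The final sign vector satisfies

$$\|\chi\|_{\mathcal F}\le C\sum_{t\ge0}((1-c)^tm)^\alpha=O(m^\alpha).\qquad\square$$

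PROOF OF THEOREM 6. The upper bound is Theorem 4(3) for $p=1$ and Corollary 5 for $p\ge2$. In the lower bound, constants may depend on $F$ and $p$.

Let $U$ be a fixed ball containing the support of $F$, and let $\nu$ be a finite signed measure on $U$ of total mass zero. We first show that, for Euclidean balls $B(x,r)$,

$$\int\nu(B(x,r))^2\,dx\le Cr^{p-1}\|\nu\|_{\mathcal F}^2.\tag{20}$$

The indicator of $B(0,r)$ has Fourier transform $(2\pi r/|\omega|)^{p/2}J_{p/2}(r|\omega|)$, and the Bessel function satisfies $|J_{p/2}(t)|\le Ct^{-1/2}$. By Plancherel's theorem and polar coordinates, the left side of (20) is at most

$$Cr^{p-1}\int\frac{|\hat\nu(\omega)|^2}{|\omega|^{p+1}}\,d\omega=\frac C2\,r^{p-1}\int_{S^{p-1}}\int_{\mathbb R}\frac{|\hat\nu(\tau\theta)|^2}{\tau^2}\,d\tau\,d\theta.$$

Now $\hat\nu(\tau\theta)/(i\tau)$ is the Fourier transform of $t\mapsto\nu\{x:\langle x,\theta\rangle\le t\}$. This function is bounded by $\|\nu\|_{\mathcal F}$ and vanishes outside an interval of length $\operatorname{diam}U$. A second use of Plancherel's theorem proves (20).

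Take $r=n^{-1/(2p)}$ and $\nu=n(F^{\circ\circ}-\lambda)$, with $\lambda\in\mathcal L$. The measures $n\lambda$ and $MF^{\circ\circ}$ are integer valued. Hence $|\nu(B)|\ge\operatorname{dist}((M-n)F^{\circ\circ}(B),\mathbb Z)$ for every ball $B$. Define the bounded random variable

$$\Psi_n=\int_U\operatorname{dist}\big((M-n)F^{\circ\circ}(B(x,r)),\mathbb Z\big)^2\,dx.$$

Then (17) and (20) give

$$W_{\mathsf{bd}}\ge c\,n^{-1/4-1/(4p)}\,\mathbb E[\Psi_n^{1/2}\mid\mathbf X].\tag{21}$$

The weights of $F^{\circ\circ}$ are independent of the data, and the sum of their squares has mean at most $\mathbb E[1/M]+1/N\le C/n$. So, unconditionally, every measurable set $D$ satisfies

$$\mathbb E\big(F^{\circ\circ}(D)-F(D)\big)^2\le CF(D)/n.\tag{22}$$

Let $g$ be the density of $F$ times the volume of the unit ball. By (22) and Lebesgue's differentiation theorem, $\sqrt n\,F^{\circ\circ}(B(x,r))\to g(x)$ in probability for almost every $x$. Put

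$$\zeta_n=(M-n)/\sqrt n,\qquad\psi(z)=\int_U\operatorname{dist}(zg(x),\mathbb Z)^2\,dx.$$

The sequence $\zeta_n$ is tight, so bounded convergence gives $\mathbb E|\Psi_n-\psi(\zeta_n)|\to0$. Since $\zeta_n$ is independent of the data,

$$\mathbb E[\Psi_n^{1/2}\mid\mathbf X]-\mathbb E\,\psi(\zeta_n)^{1/2}\longrightarrow0\quad\text{in probability}.$$

The function $\psi$ is bounded and continuous, and by Fubini's theorem it is positive almost everywhere. Every subsequential limit of $\zeta_n$ is centered normal with variance in $[1/2,1]$. Hence $\liminf\mathbb E\,\psi(\zeta_n)^{1/2}$ is at least a positive constant depending only on $F$, and (21) completes the proof. □

PROOF OF THEOREM 7. Fix $\varepsilon>0$. For a finite partition $\Pi$ of the sample space into cells of positive probability, call the cell $D_i$ containing $X_i$ its label, and put $\zeta_i=\delta_{X_i}-F(\cdot\mid D_i)$. We first choose $\Pi$ so that

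$$\mathbb E\Big\|\sum_{i\le t}\zeta_i\Big\|_{\mathcal F}\le\varepsilon\sqrt t\quad\text{for all large }t.\tag{23}$$

Let $\mathbb G_t$ be the empirical process of $t$ observations, and let $\mathcal F_\delta$ consist of the differences of members of $\mathcal F$ with standard deviation below $\delta$. A Donsker class has finite $\delta$-nets for this semimetric, and $\lim_{\delta\to0}\limsup_t\mathbb E\|\mathbb G_t\|_{\mathcal F_\delta}=0$ (Van der Vaart and Wellner, 1996, Corollary 2.3.12). Since

$$\sum_{i\le t}\zeta_i=\sqrt t\,\big(\mathbb G_t-\mathbb E[\mathbb G_t\mid\text{labels}]\big),$$

the left side of (23) is at most

$$2\sqrt t\,\mathbb E\|\mathbb G_t\|_{\mathcal F_\delta}+\sqrt t\sum_f\big\|f-\mathbb E[f\mid\Pi]\big\|_{L_2(F)},$$

where the sum runs over a $\delta$-net. Choosing first $\delta$ and then $\Pi$ gives (23).

Below, $C_\Pi$ may depend on $F$, $\mathcal F$, $\varepsilon$ and $\Pi$. Given the labels, let $T$ be an index set with at most $tF(D)$ members in each cell $D$. Then

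$$\mathbb E\Big[\Big\|\sum_{i\in T}\zeta_i\Big\|_{\mathcal F}\,\Big|\,\text{labels}\Big]\le C\varepsilon\sqrt t+C_\Pi.\tag{24}$$

Indeed, the left side depends only on the cell counts of $T$, and is nondecreasing in them by Jensen's inequality. For large $t$, an i.i.d. sample of size $\lceil2t\rceil$ has at least $tF(D)$ points in every cell with probability at least $1/2$, so (23) applies. Bounded $t$ is covered by $C_\Pi$.

Let $m^\circ$ and $m^{\circ\circ}$ be the vectors counting how often each index appears in the two replicates. Put

$$y=(n/M)m^{\circ\circ}-m^\circ,\qquad z=m^{\circ\circ}-m^\circ,$$

and write $y(D)$ and $z(D)$ for their totals in cell $D$. Number the cells and apply Theorem 4(3) to the labels. This couples the cell totals of $m^\circ$ and $m^{\circ\circ}$ so that $\mathbb E|y(D)|\le C$ for each $D$.

Within each cell, generate both replicates as initial segments of one sequence of draws. The marginal laws are correct, $z$ has constant sign on each cell, and the coupling depends on the data only through the labels. Therefore

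$$\sqrt n\,\mathbb EW\le C_\Pi+\mathbb E\Big\|\Big(\frac nM-1\Big)\sum_im_i^{\circ\circ}\zeta_i\Big\|_{\mathcal F}+\mathbb E\Big\|\sum_iz_i\zeta_i\Big\|_{\mathcal F}.\tag{25}$$

Apply (24) to the level sets $\{i:m_i^{\circ\circ}\ge j\}$, each of which has at most $M$ members. This bounds the middle term of (25) by

$$C_\Pi\,\mathbb E\Big[\frac{|M-n|}{\sqrt M}\max_im_i^{\circ\circ}\Big]\le C_\Pi\log(2n).$$

Here we used the Cauchy–Schwarz inequality and Lemma 8(1). The maximum equals 1 for buckets. For the bootstrap it is the maximum of $n$ Poisson variables of mean 1, conditioned on an event of probability at least $1/2$.

For the last term, put $t=\max_D|z(D)|/F(D)$. Since $z(D)=y(D)+(M-n)F^{\circ\circ}(D)$, Lemma 8(1) and (22) give $\mathbb Et\le C\sqrt n+C_\Pi$. Applying (24) to $\{i:z_i>0\}$ and $\{i:z_i<0\}$, we obtain

$$\mathbb E\Big\|\sum_iz_i\zeta_i\Big\|_{\mathcal F}\le C\varepsilon n^{1/4}+C_\Pi+C_\Pi\,\mathbb E\sum_i(|z_i|-1)_+.$$

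The final sum vanishes for buckets. For the bootstrap, suppose that cell $D$ contains $N_D\ge1$ observations. The expected number of coincidences among its $|z(D)|$ extra draws is at most $z(D)^2/N_D$. Both cell totals have mean square deviation at most $CN_D$ from $N_D$, so $\mathbb E[z(D)^2\mid\text{labels}]\le CN_D$. The final sum therefore has mean at most $C_\Pi$.

Thus (25) gives $\sqrt n\,\mathbb EW\le C\varepsilon n^{1/4}+C_\Pi\log(2n)$, with constants independent of $b$. Let $n\to\infty$ and then $\varepsilon\to0$. □
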